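# THE PRICE OF LOCAL SPARSITY: A SPECTRAL CRITERION FOR GAUSSIAN FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask when the slope of a functional linear model can be estimated by a function that is exactly zero where the slope is, without slowing prediction. Zeros are required only beyond a fixed margin from the true support, with high probability uniformly over a Sobolev ball. The model is Gaussian, and the predictor has a spectral density comparable to $e^{-2\phi(|\omega|)}$, where $\phi$ is known, increasing, and concave or convex. In this setting, global sparsity never changes the minimax prediction rate. Local sparsity leaves it unchanged for every margin if and only if $\int_T^{e^T}\phi(\omega)\omega^{-2}d\omega\to0$, a condition slightly weaker than Krein's condition of nondeterminism. For $\phi(\omega)=\rho\omega^\gamma$ with $\gamma\ge1$, the unconstrained risk is $O(\log n/n)$, and we find the constrained risk to first order in the exponent for every margin below half the domain. It is $n^{-\alpha+o(1)}$ for the Cauchy covariance, with $\alpha<1$ a ratio of elliptic integrals. For the squared exponential covariance it decays more slowly than every power of $n$.

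*Key words and phrases:* Functional data analysis, harmonic measure, minimax rate, model selection, quasi-analyticity.

## 1. Introduction

When a response is regressed on a curve, the analyst usually wants accurate predictions and a statement of which parts of the curve matter. An estimate that is exactly zero over the irrelevant periods supplies both. We study whether the second aim can be met without harming the first.

For instance, the activity of a neuron may be regressed on the recent history of an input signal. Whether the input matters at all is a global question, and at which lags it matters is a local one. Wang and Kai (2015) accordingly distinguished *global sparsity*, where a function vanishes identically, from *local sparsity*, where it vanishes on subintervals. For univariate nonparametric regression they proposed a spline estimator with an overlapping group bridge penalty, designed to reproduce both kinds of zeros at the optimal rate. They named the functional linear model as a direction for extension.

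In that model one observes $n$ independent copies of $(X,Y)$, where

$$Y=\int_0^1X(t)\beta(t)\,dt+\varepsilon. \tag{1.1}$$

We take $X$ to be a centered Gaussian process and $\varepsilon$ an independent standard normal error. Optimal prediction rates without sparsity are well understood; see Crambes, Kneip, and Sarda (2009) and Cai and Yuan (2012).

Locally sparse estimation in (1.1) was developed by James, Wang, and Zhu (2009), Zhou, Wang, and Wang (2013), and Lin et al. (2017). Hall and Hooker (2016) treated slopes that vanish beyond an unknown point. For global sparsity among many curves, Guo, Li, and Hsing (2023) obtained consistent selection and minimax prediction under an irrepresentable condition. These works give sufficient conditions for particular procedures. They do not determine the best prediction risk available to an estimator that must produce local zeros.

Some obstructions are also known. In parametric models, consistent selection conflicts with minimax rate optimality (Yang (2005); Leeb and Pötscher (2008)), although the loss can diverge arbitrarily slowly. Lundborg, Shah, and Peters (2022) showed that a functional predictor admits no nontrivial significance test when an infinite-dimensional nuisance effect is unrestricted. Kneip, Poß, and Sarda (2016) used roughness of the predictor to identify points of impact.

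In this paper, we answer the question for predictors with spectral density comparable to $e^{-2\phi}$, where $\phi$ is known, increasing, and concave or convex. Zeros are required beyond a fixed margin $\tau$, uniformly over a Sobolev ball. There are three results.

1. Global sparsity is compatible with the minimax rate. Under Krein's condition so is local sparsity, by an explicit thresholding procedure.
2. Local sparsity is compatible with the minimax rate for every $\tau$ exactly when $\int_T^{e^T}\phi(\omega)\omega^{-2}d\omega\to0$.
3. For $\phi(\omega)=\rho\omega^\gamma$, $\gamma\geq1$ and $\tau<1/2$, we give the leading term of the logarithm of the constrained risk, including its constant.

Thus very smooth predictors, for which prediction is easiest, make local sparsity very expensive. To our knowledge, the criterion and the rates are new. The tools are classical: the modulus of continuity method (Donoho and Liu (1991)), the cutoff functions of Ingham (1934), the quasi-analyticity arguments of Levinson (1940) and Krein (1945), and potential-theoretic bounds for analytic continuation (see Trefethen (2020)).

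Section 2 formulates the problem and describes the procedure. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1. Functional sparsity and prediction risk

Fix an integer $r\ge0$. Let $W$ be the Sobolev space on $[0,1]$ with $\|b\|_W^2=\sum_{k\le r}\|b^{(k)}\|_2^2$, and suppose that $\beta$ lies in its unit ball $\Theta$. Estimators take values in $L_2[0,1]$. The excess prediction error of $\widehat\beta$ is $\|\widehat\beta-\beta\|_X^2$, where $\|b\|_X^2=E(\int Xb)^2$.

We call $\widehat\beta$ *$(\tau,\delta)$-sparsistent* if, for every $\beta\in\Theta$, with probability at least $1-\delta$,

$$\operatorname{supp}\widehat\beta\subset\{t:\operatorname{dist}(t,\operatorname{supp}\beta)\le\tau\}. \tag{2.1}$$

For $\tau=1$ this only says that $\widehat\beta=0$ when $\beta=0$, which is global sparsity. Smaller margins express local sparsity. Let

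$$R_n=\inf_{\widehat\beta}\sup_{\beta\in\Theta}E\|\widehat\beta-\beta\|_X^2,$$

and let $R_n(\tau,\delta)$ be the same infimum over $(\tau,\delta)$-sparsistent estimators. We say that local sparsity is *free* if, for every $\tau\in(0,1)$, there is a sequence $\delta_n\to0$ with $R_n(\tau,\delta_n)=O(R_n)$.

Extend functions on $[0,1]$ by zero, and write $\mathcal Fb(\omega)=\int e^{-i\omega t}b(t)dt$. For an even function $\phi$, put

$$\|b\|_\phi^2=\frac1{2\pi}\int|\mathcal Fb(\omega)|^2e^{-2\phi(\omega)}d\omega .$$

We make two assumptions.

(A.1) There is a constant $C_0$ such that $C_0^{-1}\|b\|_\phi\le\|b\|_X\le C_0\|b\|_\phi$ for all $b\in L_2[0,1]$.

(A.2) On $[0,\infty)$, $\phi$ is continuous, nondecreasing, and either concave or convex. Also $\phi(0)=0$, and $e^{-2\phi}$ is integrable.

Assumption (A.1) holds if $X$ is stationary with spectral density between two positive multiples of $e^{-2\phi}$. Stationarity itself is not needed. Our estimators may depend on $\phi$, $r$ and $C_0$, but not otherwise on the covariance.

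### 2.2. Estimation procedure

The form $\|\cdot\|_\phi^2$ is positive definite and of trace class on $W$. Let $e_1,e_2,\ldots$ be an orthonormal basis of $W$ that diagonalizes it, with $\mu_k=\|e_k\|_\phi^2$ nonincreasing. Set

$$m_n=\#\{k:\mu_k>k/n\},$$

and let $\widetilde\beta$ be the least squares estimator in the span of $e_1,\ldots,e_{m_n}$.

We cut $\widetilde\beta$ into overlapping pieces. The cutoff functions are convolutions of box functions, as B-splines are, but the widths of the boxes are matched to the spectrum. Let $a_k$ be the least positive solution of $\phi(a_k)=k$. Suppose that $k_0<k_1\le\infty$ satisfy

$$\sum_{k_0<k\le k_1}\frac e{a_k}\le\frac\tau8. \tag{2.2}$$

Let $\psi$ be the density of a sum of independent uniform variables: one on $[-e/a_k,e/a_k]$ for each $k$ in (2.2), and three on $[-\tau/24,\tau/24]$. Put $B_j=\psi*1_{[j\tau/2,(j+1)\tau/2)}$, keeping the finitely many $j$ for which the support meets $[0,1]$. Each $B_j$ is supported in an interval of length $\tau$, and $\sum_jB_j=1$ on $[0,1]$. The estimator is

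$$\widehat\beta=\sum_jB_j\widetilde\beta\;1\{\|B_j\widetilde\beta\|_\phi>\lambda_n\},\qquad\lambda_n=A\sqrt{m_n/n}, \tag{2.3}$$

where $A$ is a sufficiently large constant.

## 3. Large Sample Properties

We first record the unconstrained benchmark.

**Lemma 1.** *Under* (A.1) *and* (A.2), $R_n\asymp m_n/n$, *and* $c\log n/\log\log n\le m_n\le C\sqrt n$ *for large $n$. If* $\liminf_{\omega\to\infty}\phi(\omega)/\omega>0$, *then* $m_n=O(\log n)$.

**Theorem 1** (Convergence and sparsistency)**.** *Suppose that* (A.1) *and* (A.2) *hold, and that $n$ is large.*

(a) *The estimator $\widetilde\beta\,1\{\|\widetilde\beta\|_\phi>\lambda_n\}$ is $(1,e^{-m_n})$-sparsistent, with maximal risk $O(R_n)$.*

(b) *Suppose also that*

$$\int_1^\infty\frac{\phi(\omega)}{\omega^2}\,d\omega<\infty. \tag{3.1}$$

*For each fixed $\tau\in(0,1)$,* (2.2) *holds with $k_1=\infty$ and some fixed $k_0$. The resulting estimator* (2.3) *is $(\tau,e^{-m_n})$-sparsistent, with maximal risk $O(R_n)$. With probability at least $1-e^{-m_n}$, it retains every piece for which $\|B_j\beta\|_\phi>2\lambda_n$.*

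For a stationary predictor, (3.1) is Krein's condition that the past does not determine the future. The next theorem shows that it is almost necessary.

**Theorem 2** (Criterion)**.** *Under* (A.1) *and* (A.2), *local sparsity is free if and only if*

$$\lim_{T\to\infty}\int_T^{e^T}\frac{\phi(\omega)}{\omega^2}\,d\omega=0. \tag{3.2}$$

*If* (3.2) *fails, then $\limsup_nR_n(\tau,1/4)/R_n=\infty$ for some $\tau>0$.*

When (3.2) fails, the loss can be very large. For $\rho>0$ and $0<\tau<1/2$, let $p=\tanh^2\{\pi\tau/(2\rho)\}$ and $q=\tanh^2\{\pi/(4\rho)\}$, and define

$$\alpha=\frac{\int_0^p\{(p-s)(q-s)(1-s)\}^{-1/2}ds}{\int_{-\infty}^p\{(p-s)(q-s)(1-s)\}^{-1/2}ds}\in(0,1). \tag{3.3}$$

**Theorem 3** (Exact exponents)**.** *Suppose that* (A.1) *holds with $\phi(\omega)=\rho|\omega|^\gamma$, where $\rho>0$ and $\gamma\ge1$. Fix $\tau\in(0,1/2)$, and let $1/n\le\delta_n\le1/4$. Then $R_n=O(\log n/n)$, whereas*

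$$R_n(\tau,\delta_n)=\begin{cases}n^{-\alpha+o(1)},&\gamma=1,\\[4pt]\exp\Big[-\Big\{\dfrac{\gamma}{\gamma-1}\operatorname{artanh}(2\tau)+o(1)\Big\}\dfrac{\log n}{\log\log n}\Big],&\gamma>1.\end{cases}$$

The lower bounds come from pairs of slopes, supported on opposite sides of a gap of length $2\tau$, that the data cannot tell apart. A sparsistent estimator must then often return zero, even when the presence of an effect is beyond doubt. The size of such effects is measured by

$$\Omega_{t,\tau}(\epsilon)=\sup\big\{\|u1_{[t,1]}\|_\phi:\ u\in\Theta,\ u=0\text{ on }(t-\tau,t+\tau),\ \|u\|_\phi\le\epsilon\big\}.$$

**Lemma 2.** *Under* (A.1), *there are constants $c>0$ and $c_0\in(0,1]$ such that, for $\tau\in(0,1/2)$,*

$$R_n(\tau,1/4)\ge c\,\Omega_{1/2,\tau}^2(c_0n^{-1/2}).$$

## 4. Examples

**Example 1.** Matérn processes, including the Ornstein–Uhlenbeck process, have $\phi(\omega)=a\log(1+|\omega|)$ with $a>1/2$. Local sparsity is free. It is also free for $\phi(\omega)=\rho|\omega|^\gamma$ with $0<\gamma<1$, although the paths are then infinitely differentiable. For concave $\phi$ of order $\omega/(\log\omega)^a$ at infinity, it is free exactly when $a>1$.

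**Example 2.** The Cauchy covariance $\{1+(s-t)^2/(4\rho^2)\}^{-1}$ has $\phi(\omega)=\rho|\omega|$. For $\rho=1/2$ and $\tau=0.1$, (3.3) gives $\alpha\approx0.21$. The unconstrained exponent is one.

**Example 3.** The squared exponential covariance has $\gamma=2$. Whatever its length scale, Theorem 3 gives

$$R_n(\tau,\delta_n)=\Big(\frac{1-2\tau}{1+2\tau}\Big)^{\{1+o(1)\}\log n/\log\log n}.$$

**Example 4.** Condition (3.2) is strictly weaker than (3.1). Let $T_1=1$ and $T_{k+1}=e^{T_k}$. Let $s=1$ on $[0,1)$ and $s=1/(kT_k)$ on $[T_k,T_{k+1})$, and take $\phi(\omega)=\log(1+\omega)+\int_0^\omega s$. This function is concave, $\phi(\omega)/\omega\to0$, and $\int_{T_k}^{T_{k+1}}s(\omega)\omega^{-1}d\omega\sim1/k$. Integration by parts shows that (3.1) fails and (3.2) holds.

## 5. Conclusion and Discussion

Under (A.1) and (A.2), global and local sparsity behave differently in functional linear regression. The first never changes the prediction rate, and the second is free exactly under (3.2). The lower bounds apply to all estimators, so no choice of penalty avoids them.

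The results have several limits. The guarantee (2.1) is uniform over $\Theta$, so the lower bounds do not contradict selection consistency at a fixed slope. The margin is fixed. The procedures use $\phi$ and $r$, and we do not address adaptation. Finally, the estimator attaining the exponents in Theorem 3 serves only to show that the lower bounds are sharp; it can have a very large norm.

## Supplementary Material

Constants $c,C>0$ may depend on $\phi,r,C_0$ and on fixed parameters such as $\tau$ and $\eta$. They do not depend on $n,\epsilon,T$ or $\beta$. We take $n$ large and $\epsilon$ small. Note that $\|b\|_\phi\le\|b\|_2\le\|b\|_W$. Legendre expansion gives the following fact.

(P) The coefficients of a polynomial of degree $m$ are at most $C^{m+1}$ times its $L_2$ norm on a fixed interval.

By (A.2), $\phi(\omega)/\omega$ is monotone. Hence either $\phi(\omega)\ge\rho|\omega|-C$ for some $\rho>0$, or $\phi$ is concave on $[0,\infty)$ with $\phi(\omega)=o(\omega)$. Each of (3.1) and (3.2) forces the second case, in which $\phi(\xi)-\phi(\omega)\le\phi(\omega-\xi)$.

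We prove Theorem 3 before Theorem 2, which uses one of its steps.

### S1. Proof of Lemma 1

*Eigenvalues.* For any orthonormal basis of $W$, Bessel's inequality gives $\sum_k|\mathcal Fe_k(\omega)|^2\le1$. Hence $\sum_k\mu_k<\infty$ and $k\mu_k\to0$. It follows that $m_n\le C\sqrt n$, and that $m_n'=\#\{k:\mu_k>1/n\}$ is $o(n)$.

If $b\in\Theta$ has vanishing moments of orders below $m$, then $|\mathcal Fb(\omega)|\le|\omega|^m/m!\le e^{-m}$ for $|\omega|\le m/8$. By the min-max principle,

$$\mu_{m+1}\le e^{-m}+e^{-2\phi(m/8)}. \tag{S.1}$$

This gives the last assertion of the lemma.

Next let $f$ be the density of the mean of $N=m+r+1$ independent uniform variables on $[0,1]$. Then $|f^{(k)}|\le N(2N)^k$ for $k<N$, and $|\mathcal Ff|\ge\cos(1/2)$ on $[-1,1]$. For $b=\sum_{k<m}c_kf^{(k)}$, we have $\|b\|_W\le(Cm)^{Cm}\max|c_k|$. By (P), $\|b\|_\phi\ge C^{-m}\max|c_k|$. Thus $\mu_m\ge(Cm)^{-Cm}$, and $m_n\ge c\log n/\log\log n$.

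*Lower bound.* The slopes $cn^{-1/2}\sum_{k\le m_n}\pm\,\mu_k^{-1/2}e_k$ lie in $\Theta$ when $c\leq1$. The Kullback–Leibler divergence between the samples under slopes $b,b'$ is $n\|b-b'\|_X^2/2$. This is at most $2C_0^2c^2$ when one sign is changed. Assouad's lemma (Tsybakov (2009)) gives $R_n\ge cm_n/n$.

*Upper bound.* Put $\|b\|_n^2=\|b\|_\phi^2+\|b\|_2^2/n$. Let $m$ be $m_n$ or $m_n'$, and let $\mathbb G$ be the span of $e_1,\dots,e_m$. Since $\mu_m>1/n$, the norms $\|\cdot\|_n$ and $\|\cdot\|_X$ are uniformly equivalent on $\mathbb G$.

Let $\beta^*$ and $\beta^\circ$ be the projections of $\beta$ on $\mathbb G$ in $\|\cdot\|_X$ and $\|\cdot\|_W$. Then $\|\beta-\beta^\circ\|_\phi^2\le\mu_{m+1}$, so $\|\beta-\beta^*\|_\phi^2\le C\mu_{m+1}$. Also $\|\beta^*-\beta^\circ\|_W^2\le\mu_m^{-1}\|\beta^*-\beta^\circ\|_\phi^2\le C$. Therefore

$$\|\beta-\beta^*\|_n^2\le C(\mu_{m+1}+1/n).$$

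The residual $Y-\int X\beta^*$ is normal with variance $\sigma_*^2\le C$, and is independent of the $m$ regressors. By the usual Wishart calculation, the least squares estimator minus $\beta^*$ is distributed as $\sigma_*Z/\sqrt V$. Here $Z$ is standard Gaussian in $(\mathbb G,\|\cdot\|_X)$, and $V\sim\chi^2_{n-m+1}$ is independent of $Z$.

For $m=m_n$ and $1\le x\le n^{2/3}$, chi-square bounds give

$$E\|\widetilde\beta-\beta\|_n^2\le\frac{Cm_n}n,\qquad P\Big\{\|\widetilde\beta-\beta\|_n^2>\frac{C(m_n+x)}n\Big\}\le e^{-x}. \tag{S.2}$$

This proves the lemma. For later use, the estimator $\widetilde\beta'$ with $m=m_n'$ has squared bias at most $C/n$, so

$$E\langle f,\widetilde\beta'-\beta\rangle_n^2\le C/n\quad\text{whenever }\|f\|_n=1.\qquad\square \tag{S.3}$$

### S2. Proof of Theorem 1

Part (a) follows from (S.2), since thresholding moves $\widetilde\beta$ by at most $\lambda_n$.

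The Fourier transform of the $k$th uniform density in $\psi$ has modulus at most $1/e$ for $|u|\ge a_k$. Consequently, whenever (2.2) holds,

$$|\mathcal FB_j(u)|\le C(1+|u|)^{-3}\min\big\{1,e^{k_0-\min(\phi(u),k_1)}\big\}, \tag{S.4}$$

with $C$ depending only on $\tau$.

Suppose that (2.3) is applied to any pilot $b$ in place of $\widetilde\beta$. Then

$$\|\widehat\beta-\beta\|_\phi\le\sum_j\big\{\|B_j(b-\beta)\|_\phi+\lambda_n\big\}. \tag{S.5}$$

Consider the event

$$\max_j\|B_j(b-\beta)\|_\phi\le\lambda_n. \tag{S.6}$$

On it, every piece with $\|B_j\beta\|_\phi>2\lambda_n$ is retained, and every retained piece has $B_j\beta\ne0$. The support of a retained $B_j$ then meets $\operatorname{supp}\beta$ and has diameter at most $\tau$. So (S.6) implies (2.1).

Under (3.1), $\sum_k1/a_k=\int_0^\infty\lfloor\phi(\omega)\rfloor\omega^{-2}d\omega<\infty$. Hence (2.2) holds with $k_1=\infty$ and a fixed $k_0$. By subadditivity of $\phi$, Young's inequality and (S.4),

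$$\|B_jb\|_\phi\le\frac{\|b\|_\phi}{2\pi}\int|\mathcal FB_j|e^{\phi}\le C\|b\|_\phi .$$

Now (S.2) with $x=m_n$, together with (S.5) and (S.6), gives (b). $\square$

### S3. Proof of Lemma 2, and a dual form of the modulus

Take $u$ as in the definition of $\Omega_{1/2,\tau}(c_0n^{-1/2})$. The slopes $\beta_1=u1_{[1/2,1]}$ and $\beta_2=-u1_{[0,1/2]}$ lie in $\Theta$ and differ by $u$. For small $c_0$, Pinsker's inequality bounds the total variation distance between their sample laws by $1/4$.

Let $\widehat\beta$ be $(\tau,1/4)$-sparsistent. Under $\beta_1$, it is supported in $[1/2,1]$ with probability at least $3/4$. It is supported in $[0,1/2]$ with probability at least $3/4-1/4$. Hence it is zero with probability at least $1/4$, and its risk is at least $\|\beta_1\|_X^2/4$. $\square$

For functions on $\mathbb R$, let $\|f\|_*^2=(2\pi)^{-1}\int|\mathcal Ff|^2e^{2\phi}$. This norm is dual to $\|\cdot\|_\phi$.

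**Lemma 3.** *Fix $\tau<1/2$ and $0<\eta<(1/2-\tau)/2$, and write $\Omega=\Omega_{1/2,\tau}(\epsilon)$. There are real functions $G$ and $G_0$ with the following properties.*

(i) *$G_0$ does not depend on $\epsilon$, is entire and positive on $[0,1]$, and satisfies $|G_0(z)|+|G_0'(z)|\le Ce^{|\operatorname{Im}z|}$.*

(ii) $\|G\|_*+\|G'\|_*\le C\Omega/\epsilon$.

(iii) *$|G|+|G'|\le C\Omega$ on $[\eta,1/2-\tau-\eta]$.*

(iv) *$|G-G_0|+|G'-G_0'|\le C\Omega$ on $[1/2+\tau+\eta,1-\eta]$.*

**Proof.** Let $f_0(x)=c\sin x/x$, with $\|f_0\|_*=1$. Let $W_0$ consist of the functions in $W$ that vanish on $(1/2-\tau,1/2+\tau)$. By homogeneity, for $u\in W_0$,

$$\Big|\int_{1/2}^1f_0u\Big|\le\|u1_{[1/2,1]}\|_\phi\le\Omega\big(\|u\|_W^2+\epsilon^{-2}\|u\|_\phi^2\big)^{1/2}.$$

The Riesz theorem gives $v\in W_0$ with $\|v\|_W^2+\epsilon^{-2}\|v\|_\phi^2\le\Omega^2$ and

$$\int_{1/2}^1f_0u=\langle v,u\rangle_W+\epsilon^{-2}\langle v,u\rangle_\phi\qquad(u\in W_0).$$

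Define $f$ by $\mathcal Ff=\epsilon^{-2}e^{-2\phi}\mathcal Fv$. Then $\|f\|_*\le\Omega/\epsilon$, and $|\int_{1/2}^1f_0u-\int fu|\le\Omega\|u\|_W$.

Fix a smooth density $\zeta$ supported in $[-\eta,\eta]$, and put $G=f*\zeta$ and $G_0=f_0*\zeta$. Properties (i) and (ii) are immediate. For (iii) and (iv), take $u=\zeta(x-\cdot)$ and $u=\zeta'(x-\cdot)$. $\square$

### S4. Proof of Theorem 3

Let $E$ be a union of two disjoint nondegenerate compact real intervals. Let $h_E$ be the bounded continuous function on the strip $|\operatorname{Im}z|\le\rho$ that is $0$ on $E$, is $1$ on the two boundary lines, and is harmonic elsewhere. Let $g_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by zero to $E$. Both are subharmonic. There are finite positive measures $\nu,\nu'$ on $E$ such that

$$1-h_E(z)=\int\log\Big|\coth\frac{\pi(z-s)}{4\rho}\Big|\,d\nu(s),\qquad g_E(z)=\int\log|z-s|\,d\nu'(s)+\text{const}; \tag{S.7}$$

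see Saff and Totik (1997). We also use two results of Bernstein and Walsh (Ransford (1995, Theorems 5.5.7 and 6.3.1)).

(BW1) A polynomial $P$ of degree at most $m$ satisfies $|P(z)|\le e^{mg_E(z)}\max_E|P|$.

(BW2) A function holomorphic on an open set $O\supset E$ can be approximated uniformly on $E$ by polynomials of degree at most $m$, with error at most $\exp[-m\{\inf_{z\notin O}g_E(z)-o(1)\}]$.

Write $\kappa=\operatorname{artanh}(2\tau)$.

**Lemma 4.** (a) *If $E=\{x:\tau\le|x|\le\ell\}$, then $h_E$ and $g_E$ attain their maxima over $[-\tau,\tau]$ at $0$. We have $g_E(0)=\operatorname{artanh}(\tau/\ell)$, and $h_E(0)$ is the ratio* (3.3) *with $q=\tanh^2\{\pi\ell/(2\rho)\}$.*

(b) *If $E=[0,t-\tau]\cup[t+\tau,1]$ with $\tau<t<1-\tau$, then $h_E(t)\ge\alpha$ and $g_E(t)\ge\kappa$.*

**Proof.** (a) Both functions are even, and by (S.7) they are concave on the gap. The function $2g_E(z)$ is the Green function of the complement of $[\tau^2,\ell^2]$ evaluated at $z^2$, which gives $g_E(0)$.

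The map $w=\tanh^2\{\pi z/(2\rho)\}$ takes the strip minus $E$ onto $\mathbb C\setminus([p,q]\cup[1,\infty))$. On this domain, $\operatorname{Re}\int_w^p\{(p-s)(q-s)(1-s)\}^{-1/2}ds$ is single-valued, bounded and harmonic. The integrand is imaginary on both slits. So this function vanishes on $[p,q]$, and on $[1,\infty)$ it equals its value at infinity, the denominator of (3.3). This identifies $h_E(0)$.

(b) We use the reflection argument of Baernstein and Taylor (1976). By symmetry, assume $t<1/2$. After translation we must compare

$$E_1=[-1/2,-\tau]\cup[\tau,1/2]\quad\text{and}\quad E_2=[-t,-\tau]\cup[\tau,1-t].$$

Let $(u,v)$ be $(h_{E_1},h_{E_2})$ or $(g_{E_1},g_{E_2})$. Let $z^*$ be the reflection of $z$ in the line $\operatorname{Re}z=x_*$, where $x_*=(1/2-t)/2>0$. For $\operatorname{Re}z\le x_*$, two facts follow from the endpoints:

- if $z\in E_2$, then both $z$ and $z^*$ lie in $E_1\cap E_2$;
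- if $z^*\in E_2$, then $z$ or $z^*$ lies in $E_1$.

For such $z$ define

$$M(z)=\max\{0,\ u(z)-v(z),\ u(z^*)-v(z),\ u(z)+u(z^*)-v(z)-v(z^*)\},$$

and extend by $M(z^*)=M(z)$. This function is continuous and bounded. We check the local submean inequality where $M(z)>0$.

By the first fact, $z\notin E_2$, so the second and third entries are subharmonic near $z$. The fourth is too, unless $z^*\in E_2$. In that case, by the second fact, its value at $z$ equals the second or third entry. On the line itself, the maximum is attained by the fourth entry, which is symmetric and subharmonic near $z$. Hence $M$ is subharmonic.

In the strip, $M$ vanishes on the boundary. In the plane, it is constant because it is bounded, and it vanishes at $-t$. In both cases $M\equiv0$, so $v(0)\ge u(0)$. $\square$

Put $K=\log(1/\epsilon)$. For $\gamma>1$, put $\gamma'=\gamma/(\gamma-1)$ and $N=\lfloor\gamma'K/\log K\rfloor$.

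*Step 1: lower bounds on the modulus.* Take $\Omega,G,G_0$ from Lemma 3, and let $E$ be the union of the intervals in (iii) and (iv). We may assume that $\Omega$ is below a small constant, since otherwise the bounds below are trivial.

The function $F=G'G_0-GG_0'$ satisfies $|F|\le C\Omega$ on $E$. The ratio $G/G_0$ rises from at most $1/3$ to at least $2/3$ across the gap of $E$, and its derivative is $F/G_0^2$. So $|F(x_0)|\ge c$ at some $x_0$ in the gap. By Fourier inversion, (i) and (ii),

$$|F(x+iy)|\le C\frac\Omega\epsilon e^{|y|}\Big(\int e^{2|y\omega|-2\phi(\omega)}d\omega\Big)^{1/2}, \tag{S.8}$$

and $F$ is holomorphic in any open strip on which this integral is finite.

Suppose only that $\phi(\omega)\ge\rho|\omega|-C$, and take $\eta<\rho$. Then $|F|\le C\Omega/\epsilon$ on $|\operatorname{Im}z|\le\rho-\eta$. With $h_E$ defined for this narrower strip, the maximum principle gives $\log|F|\le\log(C\Omega)+Kh_E$. Evaluate at $x_0$, use Lemma 4(a), and let $\eta\downarrow0$ after $\epsilon\downarrow0$. This yields

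$$\Omega_{1/2,\tau}(\epsilon)\ge\epsilon^{\alpha+o(1)}. \tag{S.9}$$

If $\gamma>1$, (S.8) gives $|F(z)|\le C(\Omega/\epsilon)\exp(C|z|^{\gamma'})$. By Cauchy's estimate at radius $k^{1/\gamma'}$, the $k$th Taylor coefficient is at most $(\Omega/\epsilon)C^kk^{-k/\gamma'}$. So the Taylor polynomial of degree $m=\lceil(1+\eta)N\rceil$ is within $\Omega$ of $F$ on $[0,1]$. Then (BW1) gives $c\le C\Omega e^{mg_E(x_0)}$. By Lemma 4(a), letting $\eta\downarrow0$,

$$\Omega_{1/2,\tau}(\epsilon)\ge e^{-\{\kappa+o(1)\}N}. \tag{S.10}$$

*Step 2: upper bounds on the modulus.* We show that, for each fixed $t\in(0,1)$,

$$\Omega_{t,\tau}(\epsilon)\le\epsilon^{\alpha-o(1)}\quad(\gamma=1),\qquad\Omega_{t,\tau}(\epsilon)\le e^{-\{\kappa-o(1)\}N}\quad(\gamma>1). \tag{S.11}$$

If $t\le\tau$ or $t\ge1-\tau$, the modulus is at most $\epsilon$. Otherwise let $E$ be as in Lemma 4(b), and let $u$ be as in the definition of the modulus. For any continuous $S$,

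$$\|u1_{[t,1]}\|_\phi\le\|Su\|_\phi+\max_E|S-1_{[t,1]}|. \tag{S.12}$$

Let $\gamma=1$. Choose finitely many points $s_i\in E$, depending on $K$, so that the measure with mass $1/K$ at each $s_i$ converges weakly to $\nu$. Put

$$\Phi(z)=\prod_i\tanh\frac{\pi(z-s_i)}{4\rho}.$$

Then $|\Phi|\le1$ in the strip, and $\Phi$ has constant sign on the gap. By (S.7), $K^{-1}\log|\Phi|\to h_E-1$ uniformly near $t$.

We also have $|\Phi|\le\epsilon^{1-o(1)}$ uniformly on $E$. To see this, truncate the nonnegative kernel in (S.7) at a fixed level and use weak convergence. The truncated potentials of $\nu$ increase to $1$ uniformly on $E$, by Dini's theorem.

Now take

$$S(z)=\int_{t-\tau}^z\Phi(s)e^{-s^2}ds\Big/\int_{t-\tau}^{t+\tau}\Phi(s)e^{-s^2}ds .$$

By Lemma 4(b), the denominator has modulus at least $\epsilon^{1-\alpha+o(1)}$. Hence $|S-1_{[t,1]}|\le\epsilon^{\alpha-o(1)}$ on $E$, and $|S|\le\epsilon^{\alpha-1-o(1)}$ in the strip.

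By the Paley–Wiener theorem, $\|\cdot\|_*$ is equivalent to the Hardy norm $\sup_{|y|<\rho}\|f(\cdot+iy)\|_2$. So multiplication by $S$ has norm at most $C\sup|S|$ for $\|\cdot\|_*$, and by duality for $\|\cdot\|_\phi$. Thus $\|Su\|_\phi\le\epsilon^{\alpha-o(1)}$, and (S.12) gives the claim.

Let $\gamma>1$, and fix a small $\eta>0$. Put $L=K^{1/\gamma}/\log K$, so that $\phi(L)=o(K)$ and $N\log(N/L)\sim K$. The $L_2[-L,L]$ norm of $\mathcal Fu$ is at most $\epsilon^{1-o(1)}$. The same holds for its Taylor polynomial of degree $N$, because the remainder is at most $L^{N+1}/(N+1)!=\epsilon^{1-o(1)}$. Rescaling to $[-1,1]$ and using (P), we get

$$\Big|\int x^ku(x)dx\Big|\le\epsilon^{1-o(1)}(N/L)^k\le\epsilon^{\eta-o(1)}\qquad\text{for }k\le(1-\eta)N. \tag{S.13}$$

By (S.7) and Lemma 4(b), $g_E\ge g_E(t)\ge\kappa$ on the line $\operatorname{Re}z=t$. Apply (BW2) to $1\{\operatorname{Re}z>t\}$. It gives a real polynomial $S$ of degree at most $(1-2\eta)N$ with

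$$\max_E|S-1_{[t,1]}|\le e^{-(1-3\eta)\kappa N}.$$

By (P), its coefficients are at most $C^N=\epsilon^{-o(1)}$. By (S.13), the moments of $Su$ up to order $k=\lfloor\eta N\rfloor$ are at most $\epsilon^{\eta-o(1)}$. Since $|Su|\le2|u|$,

$$|\mathcal F(Su)(\omega)|\le\epsilon^{\eta-o(1)}e^{|\omega|}+2|\omega|^k/k! .$$

Integrating the square against $e^{-2\phi}$ gives

$$\|Su\|_\phi\le\epsilon^{\eta-o(1)}+C^kk^{-k/\gamma'}=\epsilon^{\eta-o(1)}.$$

This is negligible in (S.12), because $N=o(K)$. Letting $\eta\downarrow0$ completes (S.11).

*Step 3: an estimator.* Fix $0<\sigma<\tau$ and an integer $J>1/(\tau-\sigma)$. For $0\le j\le J$, let $I_j$ be the open interval with center $j/J$ and half-length $\sigma+1/(2J)$. By Lemma 1 and (S.2), there is $\epsilon_n=C\sqrt{\log n/n}$ such that $\|\widetilde\beta-\beta\|_\phi\le\epsilon_n$ with probability at least $1-1/n$.

Call $j$ *active* if no $b\in\Theta$ that vanishes on $I_j$ has $\|b-\widetilde\beta\|_\phi\le\epsilon_n$. If there is an active index, take the first. Let $\widehat\beta$ be supported in $[0,1]$ within $1/(2J)$ of $j/J$, with $\|\widehat\beta-\widetilde\beta\|_\phi\le\epsilon_n$.

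Such a function exists. Any $f$ with $\|f\|_*<\infty$ is analytic, so it cannot vanish on an interval unless it is zero. By duality, the functions supported in any interval are dense for $\|\cdot\|_\phi$. We choose $\widehat\beta$ as the first suitable member of a fixed countable dense family.

If no index is active, put $\widehat\beta=0$. When $\|\widetilde\beta-\beta\|_\phi\le\epsilon_n$, every active $I_j$ meets $\operatorname{supp}\beta$. So $\widehat\beta$ is $(\tau,1/n)$-sparsistent.

To bound its error, suppose that no index is active. Then there are $b_j\in\Theta$ that vanish on $I_j$ and lie within $\epsilon_n$ of $\widetilde\beta$. With $t_j=(j+1/2)/J$, telescoping the functions $b_j1_{[j/J,1]}$ gives

$$b_0=\sum_{j<J}(b_j-b_{j+1})1_{[t_j,1]}.$$

Each $(b_j-b_{j+1})/2$ is admissible in $\Omega_{t_j,\sigma}(\epsilon_n)$. Therefore, whether or not an index is active,

$$\|\widehat\beta-\beta\|_\phi\le\|\widetilde\beta-\beta\|_\phi+\epsilon_n+2\sum_{j<J}\Omega_{t_j,\sigma}(\epsilon_n).$$

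Both $\epsilon_n$ and $c_0n^{-1/2}$ have $K\sim(\log n)/2$. The upper bounds of the theorem follow from (S.2) and (S.11) on letting $\sigma\uparrow\tau$. The lower bounds follow from Lemma 2, (S.9) and (S.10). The bound on $R_n$ is in Lemma 1. $\square$

### S5. Proof of Theorem 2

*Sufficiency.* Assume (3.2), and fix $\tau$. Put

$$k_0=\lfloor\log\log\log\log n\rfloor,\qquad k_1=\lceil\log n\rceil,\qquad U=e^{k_0}.$$

In $\sum_{k_0<k\le k_1}1/a_k$, the terms with $a_k>k_1^2$ contribute at most $1/k_1$. For the others, use $1/a_k=2\int_{a_k}^{2a_k}\omega^{-2}d\omega$ and $a_{k_0}\ge k_0$. They contribute at most $2\int_{k_0}^{2k_1^2}\phi(\omega)\omega^{-2}d\omega$. This range is covered by five intervals $[T,e^T]$ with $T\ge k_0$. So the sum tends to zero, and (2.2) holds for large $n$.

Let $\phi_n=\min\{\phi,(\log n)/2\}$. The norm $\|\cdot\|_{\phi_n}$ dominates $\|\cdot\|_\phi$ and is uniformly equivalent to $\|\cdot\|_n$. After weighting Fourier transforms by $e^{-\phi_n}$, multiplication by $B_j$ becomes the operator on $L_2(\mathbb R)$ with kernel

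$$(2\pi)^{-1}\mathcal FB_j(u)\,e^{\phi_n(\xi)-\phi_n(\omega)},\qquad u=\omega-\xi.$$

By (S.4) and subadditivity, the modulus of this kernel is at most $CU(1+|u|)^{-3}$. We split its domain into three regions.

- If $|u|>U$, the modulus is at most $C(1+|u|)^{-2}$.
- Suppose that $|u|\le U$ and $|\omega|>e^U$. Concavity gives $\phi_n(\xi)-\phi_n(\omega)\le U\phi(e^U)e^{-U}$. This tends to zero, since $(U-\log U)\phi(e^U)e^{-U}\le\int_U^{e^U}\phi(\omega)\omega^{-2}d\omega$. By (S.4), the modulus is at most $C(1+|u|)^{-3}$.
- On the remaining region, the squared Hilbert–Schmidt norm is at most $CU^2e^U\le C(\log\log n)^3$. This is $o(m_n)$ by Lemma 1.

By Young's inequality, the first two regions give an operator of bounded norm. Hence the compact form $Q(b)=\sum_j\|B_jb\|_\phi^2$ on $(L_2[0,1],\|\cdot\|_n)$ satisfies

$$Q(b)\le C_1\|b\|_n^2+Q_2(b),$$

where $Q_2$ is a nonnegative form of trace $o(m_n)$.

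Let $f_i$ be the orthonormal eigenvectors of $Q$ with eigenvalues above $2C_1$, and let $\Pi$ be the orthogonal projection on their span. Each satisfies $Q(f_i)\le2Q_2(f_i)$, so $\sum_iQ(f_i)=o(m_n)$. Use the pilot $b=(I-\Pi)\widetilde\beta+\Pi\widetilde\beta'$ in (2.3). Then

$$Q(b-\beta)\le2C_1\|\widetilde\beta-\beta\|_n^2+\sum_iQ(f_i)\langle f_i,\widetilde\beta'-\beta\rangle_n^2 .$$

By (S.3), the last sum has expectation $o(m_n/n)$, uniformly over $\Theta$. By Markov's inequality and (S.2), the event (S.6) has probability tending to one uniformly, provided that $A$ is large. By (S.5), the risk is $O(m_n/n)=O(R_n)$.

*Necessity.* If $\phi(\omega)\ge\rho|\omega|-C$, then Lemma 2 and (S.9) give $R_n(\tau,1/4)\ge n^{-\alpha-o(1)}$ for $\tau<1/2$. Since $R_n=O(\log n/n)$ and $\alpha<1$, the ratio diverges.

It remains to treat concave $\phi$ with $\phi(\omega)=o(\omega)$. If (3.2) fails, there are $\theta\in(0,1]$ and a sequence $T\to\infty$ along which

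$$\int_T^{e^T}\phi(\omega)\omega^{-2}d\omega\ge2\theta.$$

Set

$$\tau=\frac\theta{320\pi},\qquad y=\frac{96\pi T}\theta,\qquad n=\lceil e^{2\phi(e^T)}\rceil,\qquad\epsilon=c_0n^{-1/2}.$$

Since $\phi(\omega)=o(\omega)$, we have $\int_y^{e^T}\phi(\omega)\omega^{-2}d\omega\ge\theta$ for large $T$. By (S.1), $m_n\le\lceil8e^T\rceil$, so

$$R_n\le Ce^T/n. \tag{S.14}$$

Apply Lemma 3 with $\eta=\tau$. At those $T$ for which $\Omega$ exceeds a small fixed constant, Lemma 2 gives $R_n(\tau,1/4)/R_n\ge c/R_n\to\infty$. At the others, put $H(x)=(\epsilon/\Omega)G(x+1/2-2\tau)$. Then

$$\|H\|_*+\|H'\|_*\le C,\qquad|H|\le C\epsilon\ \text{ on }[-1/4,0],\qquad H\ge c\epsilon/\Omega\ \text{ on }[4\tau,5\tau]. \tag{S.15}$$

Let $H_+=H1_{(0,\infty)}$, $H_-=H1_{(-\infty,-1/4)}$, and $\bar\phi=\min\{\phi,\phi(e^T)\}$. We first show that $H_+$ inherits part of the spectral decay of $H$:

$$\int|\mathcal FH_+|^2e^{\bar\phi/8}\le Ce^T. \tag{S.16}$$

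For $\Lambda$ above a fixed constant $\Lambda_0$, put $d=\pi/(3\Lambda)$ and $k=\lfloor\bar\phi(\Lambda/4)/2\rfloor$. Let $D$ be the operator with Fourier multiplier $\sin^k(d\omega)$. It is a combination of shifts by at most $kd\le1/8$. So $DH_+$ and $DH_-$ have essentially disjoint supports, and

$$\|DH_+\|_2\le\|DH\|_2+C\epsilon\le C(\pi/12)^k.$$

For the last inequality, $|\sin(d\omega)|\le\pi/12$ when $|\omega|\le\Lambda/4$, while $e^{-\phi(\omega)}\le e^{-2k}$ otherwise. Also $\epsilon\le e^{-2k}$.

On $\Lambda\le|\omega|\le2\Lambda$ we have $|\sin(d\omega)|\ge\sqrt3/2>e\pi/12$. By concavity of $\bar\phi$,

$$\int_{\Lambda\le|\omega|\le2\Lambda}|\mathcal FH_+|^2\le Ce^{-2k}\le Ce^{-\bar\phi(2\Lambda)/8}.$$

Thus each dyadic block contributes $O(1)$ to (S.16), as does $|\omega|\le\Lambda_0$. There are $O(e^T)$ blocks below $\Lambda_1=e^{\phi(e^T)}$. Integration by parts gives $\int_{|\omega|>\Lambda_1}|\mathcal FH_+|^2\le C/\Lambda_1$, so the remaining frequencies also contribute $O(1)$. This proves (S.16).

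The function $\mathcal FH_+$ belongs to the Hardy space of the lower half-plane. Its log-modulus is therefore dominated by the Poisson integral of its boundary values (Koosis (1988)). With $P_y(u)=y/\{\pi(y^2+u^2)\}$, Jensen's inequality gives

$$|\mathcal FH_+(\omega-iy)|^2\le e^{-(P_y*\bar\phi)(\omega)/8}\,\big\{P_y*(|\mathcal FH_+|^2e^{\bar\phi/8})\big\}(\omega).$$

Since $\bar\phi$ is even and nondecreasing on $[0,\infty)$, for every $\omega$,

$$(P_y*\bar\phi)(\omega)\ge\int_0^\infty P_y(u)\bar\phi(u)du\ge\frac y{2\pi}\int_y^{e^T}\frac{\phi(u)}{u^2}du\ge\frac{\theta y}{2\pi}=48T.$$

Integrating over $\omega$, and using Plancherel's identity and (S.16), we get

$$\int_0^\infty H(x)^2e^{-2yx}dx\le Ce^{-5T}.$$

Since $10\tau y=3T$, (S.15) bounds the left side below by $c(\epsilon/\Omega)^2e^{-3T}$. Hence $\Omega^2\ge ce^{2T}/n$. By Lemma 2 and (S.14), $R_n(\tau,1/4)/R_n\ge ce^T\to\infty$.

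Finally, $R_n(\tau,\delta)$ is nonincreasing in $\delta$, so local sparsity is not free. $\square$

## References

Baernstein, A. and Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. *Duke Math. J.* **43**, 245-268.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107**, 1201-1216.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.* **37**, 35-72.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633-667.

Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. Roy. Statist. Soc. Ser. B* **78**, 637-653.

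Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 29-32.

James, G., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083-2108.

Kneip, A., Poß, D. and Sarda, P. (2016). Functional linear regression with points of impact. *Ann. Statist.* **44**, 1-30.

Koosis, P. (1988). *The Logarithmic Integral I.* Cambridge University Press.

Krein, M. G. (1945). On a problem of extrapolation of A. N. Kolmogorov. *Dokl. Akad. Nauk SSSR* **46**, 306-309.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Levinson, N. (1940). *Gap and Density Theorems.* American Mathematical Society.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* **26**, 306-318.

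Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. Roy. Statist. Soc. Ser. B* **84**, 1821-1850.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**, 901-915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, H. and Kai, B. (2015). Functional sparsity: Global versus local. *Statist. Sinica* **25**, 1337-1354.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937-950.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25-50.
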